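# A Global Convergence Theory for Skew-Symmetric Representation Fine-tuning of Deep, Depth-Scaled Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation fine-tuning (ReFT) freezes every weight of a model and learns low-rank edits of its hidden states. Its known convergence guarantee gives only approximate stationarity, and assumes that the edits stay bounded. We prove global convergence for a weight-tied, skew-symmetric ReFT that edits only the last token and can have rank two. The frozen model is a causal pre-norm transformer with smooth activations and with query and position biases. It has $L$ layers, its residual branches are scaled by $L^{-1/2}$, and each layer's weights lie within $O(L^{-1/2})$ of a bounded i.i.d. initialization. Fix any width $d\ge2$, any finite set of distinct prompts in a common format, and any targets. If $L$ is large enough, then with high probability constant-step SGD drives the squared loss to zero at a linear rate independent of $L$. We assume neither a small initial loss nor bounded iterates. For untied edits, including rank one, the same rate holds as long as the cumulative edits stay well conditioned. The required depth is not explicit.

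## 1. Introduction

Low-rank adaptation (LoRA) [10] changes the weights of a pre-trained model, whereas ReFT [20] edits its hidden representations. Jiang et al. [12] observed that the variant DiReFT is LoRA applied to an identity matrix. They derived an $O(r^{1/4}/\sqrt T)$ bound on the squared gradient norm for both methods after $T$ steps at rank $r$, assuming bounded factors and gradients. This leaves open whether training low-rank edits actually fits the task.

The identity matrix is what makes this question hard. Training the weights inside a block supplies new nonlinear features in each layer. ReFT supplies the same linear maps in every layer, and applies one map to all examples. For $N$ examples in width $d$, an edit can move the hidden states in at most $d^2$ of their $Nd$ directions. Every other direction must come from the interaction between the edits and the frozen blocks. We show that, in a deep transformer, this interaction stays strong enough throughout training.

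**Contributions.** For the model and assumptions of Sections 2 and 3, and sufficiently large depth, we prove the following with high probability.

a) For skew-symmetric edits with parameters $v$, the smallest singular value of the output Jacobian is at least $c/(1+\|v\|)$. This holds on any prescribed ball, and $c$ does not depend on the ball (Lemma 1).

b) SGD on these edits converges linearly to zero squared loss for arbitrary targets. It also reaches any prescribed positive cross-entropy through a linear head that can output the labels (Theorem 2). Neither the width nor the rank has to grow with $N$.

c) For ordinary DiReFT of any rank, the same conclusions hold until a singular value of a cumulative edit leaves a prescribed interval.

The closest earlier work is by Gassiat and Suciu [8]. We take from them the ideas of exploiting roughness in depth and of aiming for a bound $c/(1+\|v\|)$. They prove such a bound for elliptic and for step-two nilpotent control systems. ReFT is not elliptic when $N>d$, and we assume no nilpotency. To our knowledge, Theorem 2 is the first global convergence theorem for representation fine-tuning of a nonlinear network. All proofs are in the Appendix.

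## 2. Preliminaries and Problem Formulation

**Frozen transformer.** Fix a width $d\ge2$ and a prompt length $n\ge3$, and put $\varepsilon=L^{-1/2}$. Norms of vectors and matrices are Euclidean unless marked otherwise. The normalization $\nu(x)=x/\sqrt{1+\|x\|^2}$ acts on each token. For $y\in(\mathbb R^d)^n$, define

$$\mathrm{Attn}_\theta(y)_i=W_V\sum_{j\le i}\operatorname{softmax}_{j\le i}\big(\langle W_Qy_i+b_Q,W_Ky_j\rangle+\pi_{i-j}\big)\,y_j,$$

$$\mathrm{MLP}_\theta(y)_i=W_2\,\phi(W_1y_i+b_1).$$

Here $W_Q,W_K,W_V\in\mathbb R^{d\times d}$, the scalars $\pi_0,\dots,\pi_{n-1}$ are relative position biases, and $\phi$ is any $C^\infty$ activation. The hidden size is fixed, and $\theta$ collects all these weights. Block $l\in\{0,\dots,L-1\}$ maps $X$ to $\hat X$ by

$$X'=X+\varepsilon\,\mathrm{Attn}_{\theta_l}(\nu(X)),\qquad \hat X=X'+\varepsilon\,\mathrm{MLP}_{\theta_l}(\nu(X')).\tag{1}$$

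We write $X=(x,h)$, where $h$ is the last token and the *context* $x$ consists of the first $n-1$ tokens.

**ReFT.** After block $l$, only the last token is edited:

$$x_{l+1}=\hat x_l,\qquad h_{l+1}=\Phi_l\hat h_l,\qquad \Phi_l=I+\varepsilon\big(B_lA_l-\chi A_l^\top B_l^\top\big),\tag{2}$$

with $B_l\in\mathbb R^{d\times r}$, $A_l\in\mathbb R^{r\times d}$ and $r\ge1$.

- For $\chi=0$ this is *DiReFT* without bias, as in [12], with a fixed multiplier $\varepsilon$.
- For $\chi=1$ we call it *skew ReFT*. It is a DiReFT of rank $2r$ whose factors $[B_l,-A_l^\top]$ and $[A_l;B_l^\top]$ are tied.

Training starts from $B_l=0$ and a random $A_l=A_l^0$. We put $v_l=(B_l,A_l-A_l^0)$ and $v=(v_l)_l$. The *distortion* of $v$ is

$$\Delta(v)=\max_{0\le l\le L}\max\big\{\|M_l\|_{\rm op},\|M_l^{-1}\|_{\rm op}\big\},\qquad M_l=(\Phi_{L-1}\cdots\Phi_l)^{-1},\quad M_L=I.$$

**Problem formulation.** Given embedded prompts $(x_0^s,h_0^s)$, $s=1,\dots,N$, let $\mathbf h(v)=(h_L^1,\dots,h_L^N)$. We minimize

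$$f(v)=\ell(\mathbf h(v)),\qquad \ell(\mathbf h)=\frac1N\sum_{s=1}^N\ell_s(h^s).\tag{3}$$

## 3. Global Convergence of Representation Fine-tuning

We analyze plain SGD, with no projection, clipping or regularization.

> **Algorithm 1: SGD for ReFT**
> **Input:** frozen weights, $v^0=0$, step size $\alpha$, batch size.
> **for** $t=0,1,2,\dots$ **do**
>   Draw a fresh uniform mini-batch $\mathcal S_t\subseteq\{1,\dots,N\}$.
>   Compute $g^t=|\mathcal S_t|^{-1}\sum_{s\in\mathcal S_t}\nabla_v\,\ell_s(h_L^s(v^t))$.
>   Set $v^{t+1}=v^t-\alpha g^t$.
> **end**

**Assumption 1.** *The entries of all $\theta_l^0$ and $A_l^0$ are i.i.d. from a fixed, bounded, mean-zero law whose support contains a neighborhood of zero. The frozen weights satisfy $\|\theta_l-\theta_l^0\|\le K\varepsilon$ for every $l$, where $K$ is any fixed constant.*

The frozen weights may depend on the initialization and on the data in any way. The radius $K\varepsilon$ is the size of weight updates under the depth scaling of [3, 21]. Summed over the layers, it allows pre-training to change the hidden states by order one.

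**Assumption 2.** *The contexts $x_0^1,\dots,x_0^N$ are distinct and share their first token. None of them consists only of copies of that token.*

This holds for distinct texts of equal length, with distinct token embeddings, placed between a reserved start token and a final template token.

**Assumption 3.** *Each $\ell_s\ge0$ is $C^2$ with bounded Hessian. There is a level $\eta\ge0$ such that, for every $D'>0$, some $\mu_0>0$ satisfies $\|\nabla\ell\|^2\ge\mu_0\ell$ on $\{\eta\le\ell\le D'\}$.*

This assumption concerns the loss as a function of the outputs, and says nothing about the network. Two cases are of main interest.

- The squared loss $\|h-y_s\|^2$ satisfies it with $\eta=0$, for all targets $y_s$.
- Cross-entropy through a frozen linear head satisfies it for every $\eta>0$, provided each label is the strict argmax in some unit direction $e_s$. If the margins are at least $m>0$, then $-\langle\nabla\ell_s,e_s\rangle\ge m(1-e^{-\ell_s})$. Hence $\|\nabla\ell\|\ge m(1-e^{-\eta})/N$ whenever $\ell\ge\eta$.

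Constants below may depend on the block architecture, $r$, $K$, the initialization law, the prompts, $\delta$ and $\sigma$. Those in Theorem 2 may also depend on the losses and on $\eta$. None depends on $L$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$ and $\sigma\ge2$. There is $c>0$ with the following property. For every $R>0$ and all $L\ge L_0(R)$, with probability at least $1-\delta$ over $(\theta^0,A^0)$,*

$$\big\|\nabla_v\langle p,\mathbf h(v)\rangle\big\|\ge\frac{c\,\|p\|}{1+\|v\|}\tag{4}$$

*holds simultaneously for all frozen weights allowed by Assumption 1, all $p\in\mathbb R^{Nd}$, and all $v$ with $\|v\|\le R$ and $\Delta(v)\le\sigma$. For skew ReFT, $\|v\|\le R$ already implies $\Delta(v)\le2$.*

The exponent in (4) matters. Since $\int^\infty d\rho/(1+\rho)$ diverges, the iterates cannot escape to infinity while the loss decreases by only a finite amount. Any larger exponent would not give this conclusion.

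**Theorem 2.** *Let Assumptions 1 to 3 hold, and fix $\delta\in(0,1)$ and $\sigma\ge2$. There are positive constants $D,R,\mu,\alpha_0,L_0$ such that, for $L\ge L_0$, the following holds with probability at least $1-\delta$ over $(\theta^0,A^0)$. For all frozen weights allowed by Assumption 1, every $0<\alpha\le\alpha_0$ and every batch size, with probability at least $1-\delta$ over the mini-batches,*

$$\|v^t\|\le R\quad\text{and}\quad f(v^t)\le\frac{3D}{\delta}(1-\mu\alpha)^t\qquad\text{for all }t\le T_*.\tag{5}$$

*The possibly infinite time $T_*$ is defined as follows.*

*(i) For skew ReFT, $T_*$ is the first time that $f(v^t)\le\eta$. If $\eta=0$, then (5) holds for every $t$, and $v^t$ converges to a point of zero loss.*

*(ii) For DiReFT, $T_*$ is the first time that $f(v^t)\le\eta$ or $\Delta(v^t)>\sigma$.*

**Convergence rate.** For the squared loss, part (i) gives loss at most $\epsilon$ after $O(\log(1/\epsilon))$ steps, uniformly in the depth. Boundedness of the factors, which is a hypothesis in [12], is now a conclusion. There is no error floor even at $r=1$. Part (ii) remains conditional: we do not prove that untied edits keep a bounded distortion.

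**Training vs. fine-tuning.** Under the hypotheses of part (i), rank-two edits of one token fit the training set as well as full fine-tuning can. Depth is the resource that pays for this, and some depth is necessary. The vector $v$ has $2rdL$ coordinates, so almost every target tuple is unreachable when $L<N/(2r)$. Our $L_0$ and $\mu$ come from a compactness argument and an exponential radius bound, and we do not claim that they are polynomial in $N$.

## Appendix A. Additional Analysis

### A.1. Methodology comparison

Table 1: Guarantees and their main restrictions.

| Work | What is trained | Guarantee | Main restrictions |
|---|---|---|---|
| [12] | LoRA, DiReFT | Stationarity | Bounded factors and gradients |
| [17, 19] | LoRA | Stationarity | Loss smooth in the weights |
| [1, 2] | Residual blocks | Zero loss | Infinite depth, small initial loss |
| [8] | Controls of a rough equation | Zero loss by gradient flow | Elliptic or step-two nilpotent fields |
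| Theorem 2(i) | Skew edits of one token | Zero squared loss by SGD, any targets | Assumptions 1 and 2, large depth |

### A.2. Related Works

**Low-rank fine-tuning.** Mu and Klabjan [17] removed the boundedness assumptions of [12] for LoRA gradient descent. Wang, Liu and Lui [19] obtained polynomial rates, including for normalized stochastic methods. These results concern stationarity. The global optimality results of [11] use a linearized network, and those of [13] use restricted strong convexity. Li et al. [14] compare the geometry of ReFT and LoRA and identify position selectivity as the main obstacle to merging an edit into the weights. We use this selectivity to our advantage: the unedited contexts keep the examples distinguishable during training.

**Deep residual networks.** The results of [1, 2, 16] train the blocks themselves and need a small initial loss, small targets or a suitable rescaling. MacDonald et al. [15] obtain global convergence for weight training in certain normalized networks from a slowly decaying Polyak–Łojasiewicz constant. Non-degeneracy of attention kernels is studied in [1].

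**Control and rough paths.** Bounds of the form (4) go back to Sussmann and Chitour [5, 18], under a strong bracket-generating condition. The use of pathwise roughness to obtain non-degeneracy appears in [9] and was brought to gradient flows in [8]. Lemmas 3(a) and 4 below are discrete versions of Kolmogorov's criterion [7] and Davie's estimate [6]. Section A.5 is a stochastic version of [8, Proposition 2.2]. The main new argument is the two-scale estimate in Section A.4.

### A.3. Auxiliary Lemmas

The constants $c,C$ do not depend on $L$, $R$, $v$ or the frozen weights. The constants $C_R$ may depend on $R$. We write $o(1)$ for a quantity that vanishes as $L\to\infty$ with $R$ fixed, uniformly in $v$ and the frozen weights. Throughout, $L$ is large enough in terms of $R$.

Let $\mathcal H$ be a Sobolev Hilbert space of maps $(-2,2)^{nd}\to\mathbb R^{nd}$, of order high enough to embed in $C^5_b$. The maps

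$$G_l=\mathrm{Attn}_{\theta_l^0}+\mathrm{MLP}_{\theta_l^0}\in\mathcal H$$

are i.i.d. and bounded. They have mean zero because $W_V$ and $W_2$ do. Put $\Sigma=\mathbb E[G_l\otimes G_l]$, and give tensors the Hilbert–Schmidt norm. For $\Xi\in\mathcal H$, we write $\Xi^x$ and $\Xi^h$ for its context and last-token outputs, and $\partial_n$ for the derivative in its last input token.

The normalization satisfies

$$\|D^j\nu(h)\|\le C_j(1+\|h\|)^{-j}\qquad(j\ge0).\tag{6}$$

By Assumption 1, (6) and the mean value theorem, block (1) can be written as

$$\hat X=X+\varepsilon G_l(\nu(X))+\varepsilon^2P_l(X),\qquad \|\partial_hP_l^h\|\le\frac{C}{1+\|h\|},\tag{7}$$

where $P_l$ and its first two derivatives are bounded by $C$ everywhere.

For layers $a<b$, define

$$S_{ab}=\varepsilon\sum_{a\le l<b}G_l,\qquad \mathbb S_{ab}=\varepsilon^2\sum_{a\le i<j<b}G_i\otimes G_j,\qquad \mathcal N_{ab}=\max\{\|S_{ab}\|,\|\mathbb S_{ab}\|^{1/2}\}.$$

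For $a<i<b$ we have

$$\mathbb S_{ab}=\mathbb S_{ai}+\mathbb S_{ib}+S_{ai}\otimes S_{ib},\tag{8}$$

and therefore $\mathcal N_{ab}\le\mathcal N_{ai}+\mathcal N_{ib}$. For an interval $I$ of length $|I|$, let $\omega(I)$ be the least number such that $\mathcal N_{ab}\le\omega(I)((b-a)/|I|)^{2/5}$ for all $[a,b]\subseteq I$.

**Lemma 3.** *Let $I=[a,a+m]$ and $\tau=\varepsilon^2m$.*

*(a) $\mathbb E\,\omega(I)^{20}\le C\tau^{10}$.*

*(b) If $q\ge2$ divides $m$, let $\Sigma_I$ be the average of $(q/\tau)S_{l,l+m/q}^{\otimes2}$ over $a\le l<a+m-m/q$. Then $\mathbb E\|\Sigma_I-\Sigma\|^2\le C/(q-1)$.*

**Proof.** For Hilbert-valued martingale differences $d_i$ and $p\ge2$, Burkholder's inequality [4] gives $\|\sum d_i\|_{L^p}\le C_p(\sum\|d_i\|_{L^p}^2)^{1/2}$. Apply it first to $S$, and then to $\mathbb S_{ib}=\sum_jS_{ij}\otimes\varepsilon G_j$. This gives $\mathbb E\,\mathcal N_J^{20}\le C(\varepsilon^2|J|)^{10}$ for every interval $J$.

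Let $Z^{20}=\sum_J\mathcal N_J^{20}(|J|/m)^{-8}$, summed over the dyadic intervals $J=[a+i2^j,a+(i+1)2^j]\subseteq I$. Then

$$\mathbb EZ^{20}\le C\tau^{10}\sum_J(|J|/m)^2\le C\tau^{10}.$$

Every subinterval of $I$ is a concatenation of dyadic intervals, with at most two of each length. Subadditivity and a geometric sum give $\omega(I)\le CZ$, which proves (a).

For (b), group the indices $l$ by their residue modulo $m/q$. Each group has $q-1$ independent terms, with mean $\Sigma$ and bounded second moment. The bound holds for each group average, and hence for $\Sigma_I$ by convexity. ∎

**Lemma 4.** *Let $\Psi(Y,M)$ be a linear map from $\mathcal H$ to the finite-dimensional space containing $Y$. Suppose that $\Psi$ and its first two derivatives in $(Y,M)$ are bounded. Suppose that*

$$Y_{l+1}=Y_l+\Psi(Y_l,M_l)[\varepsilon G_l]+r_l\qquad(a\le l<b),$$

*for arbitrary sequences $M_l$ and $r_l$, and put $V_{ab}=\sum_{a\le l<b}(\|M_{l+1}-M_l\|+\|r_l\|)$. If $[a,b]\subseteq I$ and $\omega=\omega(I)\le c_\Psi$, then*

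$$\Big\|Y_b-Y_a-\Psi(Y_a,M_a)[S_{ab}]-\sum_{a\le l<b}r_l\Big\|\le C_\Psi\,\omega(\omega+V_{ab}).$$

The variation $V_{ab}$ is not required to be small.

**Proof.** Write $\Psi_a=\Psi(Y_a,M_a)$ and $\omega_{ab}=\omega((b-a)/|I|)^{2/5}$. Define

$$\Psi'_a[\Xi\otimes\Xi']=\big(\partial_Y\Psi(Y_a,M_a)\,\Psi_a[\Xi]\big)[\Xi'].$$

Each coordinate of $\Psi'$ is a finite sum of products of bounded linear functionals. So $\Psi'$ is bounded on $\mathcal H\otimes\mathcal H$, and it is Lipschitz in $(Y,M)$. Put

$$E_{ab}=Y_b-Y_a-\Psi_a[S_{ab}]-\Psi_a'[\mathbb S_{ab}]-\sum_{a\le l<b}r_l.$$

We show by induction on $b-a$ that $\|E_{ab}\|\le C_0\omega_{ab}(\omega_{ab}^2+V_{ab})$, provided $\omega\le\min\{1,1/C_0\}$. This implies the lemma.

For $b=a+1$ we have $E_{ab}=0$. Otherwise, split $[a,b]$ at a point $i$ so that both parts have length at most $\frac23(b-a)$. By (8),

$$E_{ab}-E_{ai}-E_{ib}=\big((\Psi_i-\Psi_a)[S_{ib}]-\Psi'_a[S_{ai}\otimes S_{ib}]\big)+(\Psi'_i-\Psi'_a)[\mathbb S_{ib}].$$

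The induction hypothesis gives $Y_i-Y_a=\Psi_a[S_{ai}]+O(\omega_{ai}^2+V_{ai})$, with a constant independent of $C_0$. By Taylor's formula, the first term on the right is $O((\omega_{ai}^2+V_{ai})\omega_{ib})$. The second is $O((\omega_{ai}+V_{ai})\omega_{ib}^2)$. Their sum is at most $C'\omega_{ab}(\omega_{ab}^2+V_{ab})$, with $C'$ independent of $C_0$.

The induction hypothesis also gives

$$\|E_{ai}\|+\|E_{ib}\|\le(2/3)^{1/5}C_0\,\omega_{ab}(\omega_{ab}^2+V_{ab}).$$

Taking $C_0=C'/(1-(2/3)^{1/5})$ closes the induction. ∎

Let $x_0^0$ be the context consisting of $n-1$ copies of the common first token. By causality, all contexts share their first token at every layer, and they do not depend on $v$. The context $x_l^0$ stays a constant sequence, since attention averages identical values.

**Lemma 5.** *With probability at least $1-\delta$, the following hold for all frozen weights allowed by Assumption 1.*

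*(a) For $\|v\|\le R+1$, all hidden states and the first two derivatives of $\mathbf h(v)$, in operator norm, are bounded by $C_R$.*

*(b) At $v=0$ the final states are bounded by $C$, and $x_L^0,\dots,x_L^N$ have pairwise distances at least $c$.*

**Proof.** By Lemma 3(a), $\omega([0,L])\le C$ with probability at least $1-\delta$. On this event, every interval of length at most $uL$ has $\omega\le Cu^{2/5}$.

By (2) and (7), layer $l$ is the map

$$T_l(v_l,X)=X+\varepsilon G_l(\nu(X))+Q_l(v_l,X).$$

Put $e_l=\varepsilon^2+\varepsilon\|v_l\|$. Then $\|Q_l\|\le C_Re_l(1+\|X\|)$, and the first two $X$-derivatives of $Q_l$ are bounded by $C_Re_l$. On an interval of length at most $uL$, Cauchy–Schwarz gives $\sum e_l\le C_R\sqrt u$.

Let $X^*$ be the maximum of $1+\|X_l\|$ on such an interval starting at $a$. Lemma 4 with $\Psi(X)[\Xi]=\Xi(\nu(X))$ gives

$$\|X_l-X_a\|\le Cu^{2/5}+C_R\sqrt u\,X^*.$$

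For small $u=u(R)$, this implies $X^*\le2(2+\|X_a\|)$. The depth is covered by $O(1/u)$ such intervals, so all states are bounded by $C_R$.

Next consider $Y_l=(X_l,\partial X_l/\partial X_a,\partial^2X_l/\partial X_a^2)$, which starts at $(X_a,I,0)$. Differentiating $T_l$ gives a recursion of the form in Lemma 4. While the last two components are within distance $1$ of $(I,0)$, we may cut off $\Psi$ smoothly in them, and $\|r_l\|\le C_Re_l$. After decreasing $u$, Lemma 4 and induction on $l$ show that they stay within distance $1/2$ for $uL$ layers. By composition, the map between any two layers has first and second derivatives bounded by $C_R$ along the trajectory.

The derivatives $\partial_vT_l$, $\partial_v\partial_XT_l$ and $\partial_v^2T_l$ are bounded by $C_R\varepsilon$ along the trajectory. The chain rule therefore gives

$$\|\partial_{v_l}\mathbf h\|\le C_R\varepsilon,\qquad \|\partial_{v_l}^2\mathbf h\|\le C_R\varepsilon,\qquad \|\partial_{v_i}\partial_{v_l}\mathbf h\|\le C_R\varepsilon^2\quad(i\ne l).$$

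Since $\varepsilon^2L=1$, part (a) follows.

At $v=0$ we have $Q_l=\varepsilon^2P_l$, so the Jacobian estimate holds from every starting state. Over $uL$ layers, the context map thus has Jacobian within $1/2$ of the identity everywhere. It shrinks distances by a factor of at most $2$. Composing $O(1/u)$ such maps proves (b). ∎

**Lemma 6.** *Let $y^1,\dots,y^N\in([-1,1]^d)^n$ have contexts that satisfy the conditions of Assumption 2, and arbitrary last tokens. Let $a_s\in\mathbb R^d$ be not all zero, and let $U_s\in\mathbb R^{d\times d}$ be arbitrary. Then*

$$\mathbb E\Big(\sum_s\big[\langle a_s,G_l^h(y^s)\rangle+\langle U_s,\partial_nG_l^h(y^s)\rangle\big]\Big)^2>0.$$

**Proof.** Suppose not. By continuity, the sum vanishes for all weights in a neighborhood of zero. Set $W_2=0$ and $W_Q=0$. Write $w=W_K^\top b_Q$ and $t_j=e^{\pi_{n-j}}$, and define

$$Z_s(t)=\sum_{j=1}^nt_je^{\langle w,y_j^s\rangle},\qquad \varpi_j^s=\frac{t_je^{\langle w,y^s_j\rangle}}{Z_s(t)},\qquad \bar y^s=\sum_j\varpi^s_jy_j^s.$$

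Then $G_l^h(y^s)=W_V\bar y^s$. Fix a coordinate $i$, and let $u_s$ be the $i$-th row of $U_s$. Varying the $i$-th row of $W_V$ gives $\sum_sF_s(t)=0$, where

$$F_s(t)=a_{s,i}\,\bar y^s+\varpi_n^s\big(u_s+\langle w,u_s\rangle(y_n^s-\bar y^s)\big).$$

This holds on an open set of $t$, so it is an identity of rational functions.

Choose $w$ near zero and not orthogonal to any nonzero difference $y_j^s-y_j^{s'}$. The linear forms $Z_s$ are then distinct and have the same coefficient of $t_1$. Hence they are pairwise coprime.

The denominator of $F_s$ divides $Z_s^2$. By the identity, it also divides $\prod_{s'\ne s}Z_{s'}^2$. So $F_s$ is a polynomial. It is homogeneous of degree zero, and is therefore constant.

At the $j$-th coordinate vector with $j<n$, its value is $a_{s,i}y_j^s$. The context contains two different tokens, so $a_{s,i}=0$. This holds for all $s$ and $i$, a contradiction. ∎

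### A.4. Proof for Lemma 1

For large $\|v\|$, we use only the last $\|v\|^{-2/3}$ fraction of the layers, and divide it into cells of relative length about $\|v\|^{-4/3}$. In coordinates that move with the edits, the states barely change across this window. On most cells, the frozen blocks force the gradient to oscillate, and the edits are too slow to cancel the oscillation.

**Step 0: distortion of skew edits.** If $\chi=1$, then $\Phi_l=I+\varepsilon\Theta_l$ with $\Theta_l$ skew-symmetric. So $\Phi_l^\top\Phi_l=I+\varepsilon^2\Theta_l^\top\Theta_l$. Moreover,

$$\varepsilon^2\sum_l\|\Theta_l\|^2\le C\varepsilon^2(R^2+R^4)=o(1).$$

All singular values of all $M_l$ are therefore $1+o(1)$. This proves the last assertion of the lemma.

From now on $\chi\in\{0,1\}$, $\Delta(v)\le\sigma$ and $\|p\|=1$. We work on the event of Lemma 5, taken with failure probability $\delta/3$.

**Step 1: moving coordinates.** Let $\lambda_l^s$ be the gradient of $\langle p,\mathbf h\rangle$ with respect to $h_l^s$. Define

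$$z_l^s=M_l^{-1}h_l^s,\qquad p_l^s=M_l^\top\lambda_l^s,\qquad \Gamma_l=\sum_sp_l^s(z_l^s)^\top.$$

Then $p_L=p$. Since $M_{l+1}=\Phi_lM_l$, and contexts do not depend on the last token,

$$z_{l+1}^s=M_l^{-1}\hat h_l^s,\qquad p_l^s=(I+J_l^s)^\top p_{l+1}^s,\qquad J_l^s=M_l^{-1}\big(\partial_h\hat h_l^s-I\big)M_l.\tag{9}$$

Let $Y_l=((x_l^s,z_l^s,p_l^s)_s,\Gamma_l)$. With $y^s=(\nu(x^s),\nu(Mz^s))$, define the components of $\Psi(Y,M)[\Xi]$ by

$$\Psi_s^x=\Xi^x(y^s),\qquad \Psi_s^z=M^{-1}\Xi^h(y^s),$$

$$\Psi_s^p=-\big(M^{-1}\partial_n\Xi^h(y^s)\,D\nu(Mz^s)\,M\big)^\top p^s,\qquad \Psi^\Gamma=\sum_s\big(p^s(\Psi_s^z)^\top+\Psi_s^p(z^s)^\top\big).$$

By (6) and (7), $\|J_l^s\|\le C\varepsilon/(1+\|z_l^s\|)$. Whenever $\|p_l\|\le2$, inverting the second relation in (9) gives

$$p_{l+1}^s=p_l^s+\Psi_s^p[\varepsilon G_l]+O\big(\varepsilon^2/(1+\|z_l^s\|)\big).$$

The remainder is still $O(\varepsilon^2)$ after multiplication by $z_l^s$. Hence

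$$Y_{l+1}=Y_l+\Psi(Y_l,M_l)[\varepsilon G_l]+r_l,\qquad \|r_l\|\le C\varepsilon^2.\tag{10}$$

The map $\Psi$ depends on $z$ only through $\nu(Mz)$, $D\nu(Mz)$ and $D\nu(Mz)\otimes z$. By (6), these functions and their derivatives in $(z,M)$ are bounded when $M$ lies in a compact subset of $GL(d)$. After a smooth cutoff in $(p,M)$, Lemma 4 applies to (10), with constants independent of $R$. The edits enter its error bound through

$$\|M_{l+1}-M_l\|\le C\varepsilon(\|v_l\|+\|v_l\|^2).\tag{11}$$

**Step 2: non-degeneracy.** By Lemma 5(b), there is $\rho\in(0,1/2]$ with the following property. If $\|Y_l-Y_L\|\le\rho$, then the contexts at layer $l$ lie in a fixed compact set of tuples that satisfy the conditions of Assumption 2. So do the normalized contexts, because $\nu$ is injective.

At such a layer $\|p_l\|\ge1/2$, so $\|p_l^{s_0}\|\ge1/(2\sqrt N)$ for some $s_0$. Since $d\ge2$, there is a skew-symmetric $\Omega$ with $\|\Omega\|=1$ and $\|\Omega^\top p_l^{s_0}\|=\|p_l^{s_0}\|/\sqrt2$. Consider the functional

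$$\Lambda[\Xi]=\big\langle\Omega,\Psi^\Gamma(Y_l,M_l)[\Xi]\big\rangle.$$

It has the form in Lemma 6, with $a_s=M_l^{-\top}\Omega^\top p_l^s$. Its coefficients satisfy $c\le\|(a_s)_s\|\le C$ and, by (6), $\|U_s\|\le C$. The normalized last tokens lie in the closed unit ball. Lemma 6 and compactness give constants $\kappa>0$ and $C_\Lambda$ such that

$$\langle\Lambda\otimes\Lambda,\Sigma\rangle\ge\kappa,\qquad \|\Lambda\|\le C_\Lambda.\tag{12}$$

**Step 3: cells and the random event.** Call an interval $I$ *typical* if $\|\Sigma_I-\Sigma\|\le\kappa/(2C_\Lambda^2)$. By Lemma 3(b), we can fix $q\ge2$ so that each interval of length divisible by $q$ is typical with probability at least $15/16$.

Let $\gamma\in(0,1)$ be a small constant, to be fixed in Steps 4 and 5. The constants $C$ in those steps do not depend on $\gamma$. For a power of two $k$, put

$$m=q\Big\lfloor\frac{\gamma^2L}{qk^2}\Big\rfloor,\qquad \tau=\varepsilon^2m.$$

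For large $L$ we have $\gamma^2/(2k^2)\le\tau\le\gamma^2/k^2$. Divide the window $\mathcal W$ of the last $km$ layers into $k$ cells $I_1,\dots,I_k$ of length $m$, and write $\omega_j=\omega(I_j)$.

The cells are independent. By Lemma 3 and Chebyshev's inequality, with probability at least $1-C/k$,

$$\sum_j\omega_j^2\le Ck\tau\quad\text{and at least }7k/8\text{ cells are typical.}\tag{13}$$

Choose a power of two $k_0$ so that these failure probabilities, summed over powers of two $k\ge k_0$, total at most $\delta/3$. This choice does not depend on $R$. We assume (13) for the finitely many such $k$ with $k^3\le\max\{k_0^3,8R^2\}$. This event does not depend on $v$, $p$ or the frozen weights.

Given $v$, let $k$ be the least power of two with $k\ge k_0$ and $k^3\ge\|v\|^2$. Then

$$k^3\le\max\{k_0^3,8\|v\|^2\}.\tag{14}$$

**Step 4: the states barely change in the window.** Define

$$V_j=\sum_{l\in I_j}\big(\|M_{l+1}-M_l\|+C\varepsilon^2\big),$$

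with $C$ from (10). Sums over a cell exclude its right endpoint. By (11),

$$V_j\le C\Big(\sqrt\tau\,\Big(\sum_{l\in I_j}\|v_l\|^2\Big)^{1/2}+\varepsilon R^2+\tau\Big).$$

Therefore

$$\sum_jV_j^2\le C(\tau\|v\|^2+k\tau^2)+o(1)\le C\gamma^2k.\tag{15}$$

Also $\omega_j\le C\gamma$ by (13). For small $\gamma$, every cell thus meets the smallness condition of Lemma 4.

We claim that $\|Y_l-Y_L\|\le\rho$ throughout $\mathcal W$, and argue by backward induction. Suppose this holds for all $l>a$. Then $\|p_a\|\le2$ by (9), so (10) holds on $[a,L)$. Apply Lemma 4 to the part of each cell that lies in $[a,L]$. By Cauchy–Schwarz, (13) and (15),

$$\|Y_L-Y_a\|\le C\sum_j\big(\omega_j(1+V_j)+\tau\big)\le C\frac{\gamma}{\sqrt k}\big(\sqrt k+\gamma\sqrt k\big)+C\frac{\gamma^2}{k}\le C\gamma.$$

Taking $\gamma$ small enough that $C\gamma\le\rho$ proves the claim.

**Step 5: most cells force an oscillation.** By Markov's inequality, (13) and (15), at least $5k/8$ cells are typical and satisfy both $\omega_j\le C\sqrt\tau$ and $V_j\le C\gamma$.

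Fix such a cell $I=[a,a+m]$. Take $\Omega$ and $\Lambda$ from Step 2 at layer $a$, and put $\psi_l=\langle\Omega,\Gamma_l\rangle$. Since $\sqrt\tau\le\gamma$, Lemma 4 gives $\psi_l-\psi_a=\Lambda[S_{al}]+O(\gamma\sqrt\tau)$ on $I$. Subtracting two instances of this relation,

$$\psi_{l+m/q}-\psi_l=\Lambda[S_{l,l+m/q}]+O(\gamma\sqrt\tau),\qquad a\le l<a+m-m/q.$$

By (12) and typicality, the mean square of the first term on the right is

$$\frac\tau q\,\langle\Lambda\otimes\Lambda,\Sigma_I\rangle\ge\frac{\kappa\tau}{2q}.$$

Fix $\gamma$ so small that the mean square of the left side is then at least $\kappa\tau/(8q)$. There are at least $m/2$ differences, and the sum of their squares is at most $4\sum_{l\in I}\psi_l^2$. Hence

$$\sum_{l\in I}\psi_l^2\ge\frac{\kappa\tau m}{64q}.$$

Since $\Omega$ is skew-symmetric, $|\psi_l|\le\|\Gamma_l-\Gamma_l^\top\|$. Summing over these cells and using (14) gives

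$$\varepsilon^2\sum_{l\in\mathcal W}\|\Gamma_l-\Gamma_l^\top\|^2\ge c\,k\tau^2\ge\frac{c'}{k^3}\ge\frac{c''}{(1+\|v\|)^2}.\tag{16}$$

None of $\rho,\kappa,q,\gamma,k_0$ depends on $R$, so neither does $c''$.

**Step 6: passing to the low-rank factors.** Put

$$H_l=\sum_s\lambda_l^s(h_l^s)^\top=M_l^{-\top}\Gamma_lM_l^\top,\qquad \bar H_l=H_l-\chi H_l^\top.$$

In the window, Step 4 and Lemma 5(a) give $\|H_l\|\le C_R$ and $\|H_{l+1}-H_l\|\le C_R\varepsilon$.

If $\chi=0$, then $\|\bar H_l\|\ge\sigma^{-2}\|\Gamma_l\|$. If $\chi=1$, then $M_l^{-\top}=M_l+o(1)$ by Step 0, so $\bar H_l=M_l(\Gamma_l-\Gamma_l^\top)M_l^\top+o(1)$. In both cases,

$$\|\bar H_l\|\ge c\|\Gamma_l-\Gamma_l^\top\|-o(1).\tag{17}$$

The gradient of $\langle p,\mathbf h\rangle$ with respect to $\Phi_l$ is $H_{l+1}\Phi_l^{-\top}=H_l+o(1)$. Its gradient with respect to $B_l$ is therefore $\varepsilon(\bar H_l+o(1))A_l^\top$. Since $\varepsilon^2\sum_l\|A_l-A_l^0\|^2\le\varepsilon^2R^2$,

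$$\|\nabla_v\langle p,\mathbf h\rangle\|^2\ge\varepsilon^2\sum_{l\in\mathcal W}\|\bar H_l(A_l^0)^\top\|^2-o(1).\tag{18}$$

The matrix $\mathbb E[(A_l^0)^\top A_l^0]$ is a positive multiple of $I$. By entrywise Hoeffding bounds and a union bound, with probability at least $1-\delta/3$, the average of $(A_l^0)^\top A_l^0$ over every run of $\lceil L^{1/4}\rceil$ consecutive layers is at least $cI$.

Partition $\mathcal W$ into such runs. On each run, $\bar H_l$ varies by at most $C_RL^{-1/4}$. A leftover shorter run contributes $o(1)$. So the right side of (18) is at least

$$c\,\varepsilon^2\sum_{l\in\mathcal W}\|\bar H_l\|^2-o(1)\ge\frac{c'}{(1+\|v\|)^2}-o(1),$$

by (16) and (17). Since $\|v\|\le R$, the $o(1)$ term is absorbed for $L\ge L_0(R)$. This proves (4), and the three failure probabilities total at most $\delta$. ∎

### A.5. Proof for Theorem 2

We use Lemmas 1 and 5, each with failure probability $\delta/2$.

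**Choice of constants.** Lemma 5(b) gives a constant $D>0$ with $f(0)\le D$. Put $D'=(\sqrt D+1)^2$. Take $\mu_0$ from Assumption 3 and $c$ from Lemma 1, and set

$$c_1=c\sqrt{\mu_0},\qquad R=2\exp\big(4\sqrt{D'}/c_1\big),\qquad \mu=\frac{c_1^2}{2(1+R)^2}.$$

This choice is not circular, because $c$ and $D$ do not depend on $R$. Take $L_0$ large enough for this $R$.

A nonnegative function with bounded Hessian satisfies $\|\nabla\ell_s\|^2\le C\ell_s$. So Lemma 5(a) gives a constant $\beta$ with two properties on the ball $\|v\|\le R+1$. First, $f$ is $\beta$-smooth. Second, every mini-batch gradient $g$ satisfies $\|g\|^2\le\beta f$.

Write $f_t=f(v^t)$, $\nabla_t=\nabla f(v^t)$ and $\zeta_t=g^t-\nabla_t$. Let $T$ be the first time at which $f_t\le\eta$, or $\Delta(v^t)>\sigma$, or $\|v^t\|>R$, or $f_t>D'$. For $t<T$, Lemma 1 with $p=\nabla\ell(\mathbf h(v^t))$ gives

$$\|\nabla_t\|\ge\frac{c_1\sqrt{f_t}}{1+\|v^t\|},\qquad\text{and hence}\qquad \|\nabla_t\|^2\ge2\mu f_t.\tag{19}$$

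**Descent.** Require $\alpha_0\le\min\{2\mu/\beta^2,\,(\beta D')^{-1/2},\,1/(2\mu)\}$. For $t<T$, the step stays in the ball of radius $R+1$. Smoothness and (19) give

$$f_{t+1}\le f_t-\frac\alpha2\|\nabla_t\|^2-\alpha\langle\nabla_t,\zeta_t\rangle.\tag{20}$$

Thus $(1-\mu\alpha)^{-(t\wedge T)}f_{t\wedge T}$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta/3$,

$$f_t\le\frac{3D}{\delta}(1-\mu\alpha)^t\qquad\text{for all }t\le T.\tag{21}$$

The supermartingale property also gives $\sum_t\mathbb E[f_t\mathbf 1_{t<T}]\le D/(\mu\alpha)$.

**Noise.** Consider the two martingales

$$\sum_{i<t\wedge T}\alpha\zeta_i\qquad\text{and}\qquad\sum_{i<t\wedge T}\frac{\alpha\langle\nabla_i,\zeta_i\rangle}{2\sqrt{f_i}}.$$

Their second moments are at most $\alpha\beta D/\mu$ and $\alpha\beta^2D/(4\mu)$, uniformly in $t$. Decrease $\alpha_0$ so that both bounds are at most $\delta/3$. By Doob's inequality, with probability at least $1-2\delta/3$, both martingales have norm at most $1$ at all times. We work on this event and on (21).

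**The iterates stay bounded.** Let $s_t=\sum_{i<t}\alpha\|\nabla_i\|$. Then $\|v^t\|\le s_t+1$ for $t\le T$. For $t<T$, concavity of the square root, (19) and (20) give

$$\sqrt{f_{t+1}}\le\sqrt{f_t}-\frac{c_1}{4}\cdot\frac{s_{t+1}-s_t}{2+s_t}-\frac{\alpha\langle\nabla_t,\zeta_t\rangle}{2\sqrt{f_t}}.$$

Sum this inequality and use $u\ge\log(1+u)$. For every finite $t\le T$,

$$\sqrt{f_t}+\frac{c_1}{4}\log\frac{2+s_t}{2}\le\sqrt D+1.$$

Both terms on the left are nonnegative. Hence $f_t\le D'$ and $\|v^t\|\le s_t+1<R$. The time $T$ can therefore be triggered only by $f_t\le\eta$ or by $\Delta(v^t)>\sigma$. Together with (21), this proves part (ii).

For skew ReFT, $\|v^t\|\le R$ implies $\Delta(v^t)\le2\le\sigma$ by Lemma 1. So $T$ is the first time that $f_t\le\eta$, and (5) follows.

Finally, let $\eta=0$. If $f_t=0$ at some time, then every mini-batch gradient vanishes and the iterates stop moving. So (5) holds for all $t$. It follows that

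$$\sum_t\|v^{t+1}-v^t\|\le\alpha\sum_t\sqrt{\beta f_t}<\infty.$$

The iterates converge, and their limit has zero loss. This proves part (i). ∎
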